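\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\bI}{\mathbf I}
\newcommand{\bC}{\mathbf C}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnuis}{\boldsymbol\eta}

\title{Double Optimality in Online Experiments:\\
A Short Proof through a Quadratic e-Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
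A multifactor experiment should detect quickly that a treatment effect is negligible, and should estimate the effect well otherwise. Yu, Zhao and Zhu showed that a block-orthogonal isotropic design with a radial e-value is optimal for both tasks. Their testing theorem rests on an asymptotic expansion of the divergence between two noncentral chi-square laws. We give a short, self-contained proof that uses no expansion and no special function. Shrinking the mean and the covariance of a Gaussian law by a common factor gives a likelihood ratio that does not depend on the direction of the mean. This yields an e-value with a quadratic logarithm, whose growth is computed exactly from one second moment and already matches the minimax upper bound to first order. The resulting inequality holds at every sample size and for every separation between the hypotheses. The estimation and multi-batch statements follow in a few lines.
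\end{abstract}

\section{Introduction}
\label{sec:intro}

An online experimenter chooses both the allocation of traffic and the rule for weighing the responses. \citet{YZZ2026} optimize the two choices together, in a Gaussian linear model with \(q\) treatment effects and unrestricted nuisance effects. The null hypothesis says that the treatment effect has norm at least \(\Delta\), and the alternative that it has norm at most \(\Delta-\rho_n\). Their main result is a double optimality. For testing, a block-orthogonal isotropic design with a spherical-mixture e-value \(E_n^*\) attains, to first order, the best worst-case expected log-growth over all designs within an information budget and all e-values (their Theorem~5). For estimation, the same design is universally optimal (their Theorem~6). Both properties persist under replication (their Theorem~7).

The difficulty lies in bounding the growth of \(E_n^*\) from below. The route of \citet{YZZ2026} reduces the data to the treatment score by an orthogonal decomposition, identifies the optimal e-value as a ratio of Bessel functions, and then invokes the expansion
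\begin{equation}\label{eq:expansion}
B_n(\rho_n):=\KL\Bigl(\chi^2_q\bigl(n(\Delta-\rho_n)^2\bigr)\,\Big\|\,\chi^2_q(n\Delta^2)\Bigr)
=\frac{n\rho_n^2}{2}\bigl\{1+O(\rho_n)+O(n^{-1})\bigr\}.
\end{equation}
(The text available to us outlines this route without printing the derivation of \eqref{eq:expansion}, and our comparison is with that outline.) The expansion is delicate because \(\rho_n\) may vanish arbitrarily fast. Terms of order \(n\rho_n\) in \(\log E_n^*\) must cancel in expectation, and the remaining error must be small relative to \(n\rho_n^2\). A normal approximation with an additive \(o(1)\) error does not suffice.

We avoid this calculation. Since \(E_n^*\) is the best e-value for its design, it is enough to exhibit some other e-value that grows fast enough, and we may choose one whose growth is immediate.

\textbf{Related work}.
The worst-case growth criterion and its duality with the Kullback--Leibler divergence are due to \citet{GHK2024}. \citet{PLHG2024} prove optimality of invariant likelihood ratios in group models. Monotonicity is the standard way to pass from boundary hypotheses to one-sided ones \citep{LR2005,RW2024,GK2025}, and \citet{KK2026} obtain log-optimal e-values for equivalence testing under total positivity. Proposition~\ref{prop:radial} below is the optimality claim in Theorem~4 of \citet{YZZ2026}, and our proof of it is a direct instance of these known ideas. The two-point upper bound is also the one used by \citet{YZZ2026}, and the estimation argument is the averaging of \citet{Kiefer1975}.

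Bounding a divergence from below with a test function is the variational principle of \citet{DV1975}. Our Gaussian identity is a pointwise form of the classical Laplace transform of the noncentral chi-square law, which underlies chi-square tail bounds such as those of \citet{LM2000} and \citet{Birge2001}. Likelihood ratios with a reduced variance in the numerator appear as e-values for Gaussian location nulls in \citet{GLHBJ2024}. None of the results mentioned so far is assumed in our proofs.

\textbf{Our contributions}.
Our main contribution is to replace \eqref{eq:expansion} by a comparison with an explicit quadratic e-value (Proposition~\ref{prop:quadratic}). Its validity follows by expanding two squares, and its worst-case growth equals
\[
\tfrac12\Bigl(\sqrt{n\Delta^2+q}-\sqrt{n(\Delta-\rho)^2+q}\Bigr)^2 .
\]
We also apply the entropy bound directly to the full data, so no reduction of competing e-values to the score and no complete-class theorem is needed.

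The shorter argument proves somewhat more. Theorem~\ref{thm:testing} is a finite-sample bound that is uniform in \(0<\rho\le\Delta\), so the hypothesis \(\rho_n\to0\) can be dropped, and \(q\) may grow with \(n\) provided \(q=o(n)\). Theorems~\ref{thm:estimation} and~\ref{thm:sequential} complete the double optimality for one batch and for many.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Setup}

A design \(D=(\bX,\bW)\) with \(n\) runs consists of an \(n\times q\) treatment matrix \(\bX\), with rows \(\mathbf x_i\), and a nuisance matrix \(\bW=[\mathbf Z,\mathbf J]\). The rows of \(\bW\) contain the blocking factors \(\mathbf z_i\) and the interactions \(\mathbf x_i\otimes\mathbf z_i\). The response has law
\[
\bY\sim P_{\bpsi,\bnuis}=N(\bX\bpsi+\bW\bnuis,\ \bI_n).
\]
For a fixed \(\Delta>0\) and a separation \(0<\rho\le\Delta\), we test
\[
\mathcal H_0:\ \|\bpsi\|\ge\Delta
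\qquad\text{against}\qquad
\mathcal H_1(\rho):\ \|\bpsi\|\le\Delta-\rho,
\]
with the nuisance parameter \(\bnuis\) unrestricted under both.

The competing designs form the class \(\mathfrak D_n\) defined by \(\bX^\top\bX\succ0\) and \(\operatorname{tr}(\bX^\top\bX)\le nq\). A design is \emph{block-orthogonal} if \(\bX^\top\bW=\bzero\), and \emph{isotropic} if \(\bX^\top\bX=n\bI_q\). For example, both properties hold when every pair \((\mathbf x,\mathbf z)\in\{-1,1\}^q\times\{-\mathbf 1,\mathbf 1\}\) is run equally often. Limits in \(n\) are taken along sizes for which a design with both properties exists.

\subsection{The Growth Criterion and the Entropy Bound}

An e-value for the design \(D\) is a statistic \(E=E(\bY)\ge0\) whose expectation is at most one under every null law. Write \(\mathcal E(D)\) for the set of these. The worst-case growth and its joint optimum are
\[
\gamma_n(D,E;\rho)=\inf_{\|\bpsi\|\le\Delta-\rho,\ \bnuis}\E_{\bpsi,\bnuis}[\log E],
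\qquad
G_n(\rho)=\sup_{\widetilde D\in\mathfrak D_n}\ \sup_{E\in\mathcal E(\widetilde D)}\gamma_n(\widetilde D,E;\rho),
\]
where an undefined expectation is read as \(-\infty\). We use Gibbs' inequality in the following form.

\begin{lemma}[Entropy bound]\label{lem:gibbs}
Fix a design \(D\). Let \(P_0\) be a mixture of laws in \(\mathcal H_0\), and \(P_1\) a mixture of laws in \(\mathcal H_1(\rho)\). Suppose that \(\Lambda=dP_1/dP_0\) exists and is positive, and that \(\log\Lambda\) is \(P_1\)-integrable. Then every \(E\in\mathcal E(D)\) satisfies
\[
\gamma_n(D,E;\rho)\le\E_{P_1}[\log\Lambda]=\KL(P_1\|P_0).
\]
\end{lemma}

\begin{proof}
We have \(\log E\le\log\Lambda+E/\Lambda-1\) and \(\E_{P_1}[E/\Lambda]=\E_{P_0}[E]\le1\). Hence \(\E_{P_1}[\log E]\) is well defined and at most \(\E_{P_1}[\log\Lambda]\). It is an average of expectations under \(\mathcal H_1(\rho)\), so it is at least their infimum.
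\end{proof}

\section{The Quadratic and the Optimal e-Value}
\label{sec:evalues}

In this section \(D\) is block-orthogonal and isotropic. Whatever the value of \(\bnuis\),
\[
\bU:=\bX^\top\bY/\sqrt n\sim N(\bmu,\bI_q),\qquad \bmu=\sqrt n\,\bpsi .
\]
Put
\[
a=\sqrt n(\Delta-\rho),\qquad b=\sqrt n\,\Delta,\qquad
\bar a=\sqrt{a^2+q},\qquad \bar b=\sqrt{b^2+q}.
\]
The null is then \(\|\bmu\|\ge b\), and the alternative is \(\|\bmu\|\le a\).

\subsection{A quadratic e-value}

\begin{proposition}[Explicit growth]\label{prop:quadratic}
The statistic
\[
F_n=\exp\Bigl\{\frac{\bar b-\bar a}{2}\Bigl(\bar b-\frac{\|\bU\|^2}{\bar a}\Bigr)\Bigr\}
\]
is an e-value, and \(\gamma_n(D,F_n;\rho)=(\bar b-\bar a)^2/2\).
\end{proposition}

\begin{proof}
Let \(s=\bar a/\bar b\in(0,1)\). In \(\|\bu-\bmu\|^2-\|\bu-s\bmu\|^2/s\) the cross terms cancel, so
\begin{equation}\label{eq:shrink}
\log\frac{dN(s\bmu,s\bI_q)}{dN(\bmu,\bI_q)}(\bU)
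=\frac q2\log\frac1s+\frac{1-s}{2}\Bigl(\|\bmu\|^2-\frac{\|\bU\|^2}{s}\Bigr).
\end{equation}
If \(\|\bmu\|\ge b\), then, because \(\log(1/s)\ge1-s\), the right side is at least
\[
\frac{1-s}{2}\Bigl(\bar b^2-\frac{\|\bU\|^2}{s}\Bigr)=\log F_n .
\]
Thus under each null law \(F_n\) lies below a likelihood ratio with mean one, and is an e-value. The growth formula follows because \(\E\|\bU\|^2=\|\bmu\|^2+q\) has maximum \(\bar a^2\) over the alternative.
\end{proof}

Identity \eqref{eq:shrink} has a simple reading. Against a known null point \(\bmu\), one would bet on a shrunken mean \(s\bmu\), but that bet depends on the direction of \(\bmu\). Shrinking the covariance by the same factor removes the direction, so one bet serves for the whole null.

\subsection{The optimal e-value}

Let \(\sigma\) be the uniform probability measure on the unit sphere of \(\mathbb R^q\). The e-value of \citet{YZZ2026} is
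\[
E_n^*=\frac{L_a(\bU)}{L_b(\bU)},
\qquad
L_r(\bu)=\int e^{\,r\bv^\top\bu-r^2/2}\,d\sigma(\bv).
\]
This is their defining ratio of spherical mixtures, with the common factor \(e^{-\|\bU\|^2/2}\) cancelled. We do not need its expression through Bessel functions.

\begin{proposition}[Optimality for the isotropic design]\label{prop:radial}
The statistic \(E_n^*\) is an e-value, and it maximizes \(\gamma_n(D,E;\rho)\) over \(E\in\mathcal E(D)\).
\end{proposition}

\begin{proof}
Let \(\bar P_r\) be the law of \(\bY\) when \(\bnuis=\bzero\) and \(\bmu\) is uniform on the sphere of radius \(r\). Since \(dP_{\bpsi,\bzero}/dP_{\bzero,\bzero}=e^{\bmu^\top\bU-\|\bmu\|^2/2}\), we have \(E_n^*=d\bar P_a/d\bar P_b\). Put \(R=\|\bU\|\).

First, \(E_n^*\) is a nonincreasing function of \(R\). Indeed, by rotation invariance,
\[
\log E_n^*=\frac{b^2-a^2}{2}+K(aR)-K(bR),
\qquad K(t)=\log\int e^{tv_1}\,d\sigma(\bv).
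\]
The cumulant generating function \(K\) is smooth, convex and even. So \(K'\) is nonnegative and nondecreasing on \([0,\infty)\), and \(aK'(aR)-bK'(bR)\le0\). Also \(|K(t)|\le|t|\), so \(\log E_n^*\) is integrable.

Second, the law of \(R\) depends only on \(r=\|\bmu\|\), and it increases stochastically with \(r\). Indeed, \(R^2\) is distributed as \((r+\xi_1)^2+\xi_2^2+\dots+\xi_q^2\), where the \(\xi_j\) are independent with the standard normal density \(\phi\), and
\[
\frac{\partial}{\partial r}\Pr(|r+\xi_1|\le t)=\phi(t+r)-\phi(t-r)\le0\qquad(r,t\ge0).
\]

Hence the expectations of \(E_n^*\) and \(\log E_n^*\) are nonincreasing functions of \(\|\bmu\|\) alone, and
\[
\sup_{\mathcal H_0}\E[E_n^*]=\E_{\bar P_b}[E_n^*]=1,
\qquad
\gamma_n(D,E_n^*;\rho)=\E_{\bar P_a}[\log E_n^*]=\KL(\bar P_a\|\bar P_b).
\]
By Lemma~\ref{lem:gibbs}, no e-value has larger worst-case growth.
\end{proof}

\section{Double Optimality in a Single Batch}
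\label{sec:double}

We now let the design vary, first for testing and then for estimation.

\subsection{Testing}

\begin{theorem}[Joint minimax optimality]\label{thm:testing}
Let \(D\) be block-orthogonal and isotropic, and put \(\kappa_n=\bigl(1+2\sqrt{q/(n\Delta^2)}\bigr)^{-1}\). For every \(0<\rho\le\Delta\),
\begin{equation}\label{eq:chain}
\kappa_n^2\,\frac{n\rho^2}{2}
\ \le\ \gamma_n(D,F_n;\rho)
\ \le\ \gamma_n(D,E_n^*;\rho)
\ \le\ G_n(\rho)
\ \le\ \frac{n\rho^2}{2}.
\end{equation}
Consequently, if \(q\) is fixed, or more generally if \(q=o(n)\), then for every sequence \(\rho_n\in(0,\Delta]\),
\[
\frac{\gamma_n(D,E_n^*;\rho_n)}{G_n(\rho_n)}\longrightarrow1 .
\]
\end{theorem}

\begin{proof}
We have \(b-a=\sqrt n\,\rho\) and \(\bar b^2-\bar a^2=b^2-a^2\). Therefore
\begin{equation}\label{eq:ratio}
\frac{\bar b-\bar a}{\sqrt n\,\rho}
=\frac{a+b}{\bar a+\bar b}
\ge\frac{a+b}{a+b+2\sqrt q}
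\ge\frac{b}{b+2\sqrt q}=\kappa_n,
\end{equation}
and Proposition~\ref{prop:quadratic} gives the first inequality in \eqref{eq:chain}. The second and third follow from Proposition~\ref{prop:radial} and \(D\in\mathfrak D_n\).

For the last, let \(\widetilde D\in\mathfrak D_n\) and \(E\in\mathcal E(\widetilde D)\). By the trace constraint, some unit vector \(\bv\) satisfies \(\|\widetilde\bX\bv\|^2\le n\). Lemma~\ref{lem:gibbs}, applied to the laws with \(\bnuis=\bzero\) and \(\bpsi=(\Delta-\rho)\bv\) or \(\Delta\bv\), gives
\[
\gamma_n(\widetilde D,E;\rho)
\le\KL\Bigl(N\bigl((\Delta-\rho)\widetilde\bX\bv,\bI_n\bigr)\,\Big\|\,N\bigl(\Delta\widetilde\bX\bv,\bI_n\bigr)\Bigr)
=\frac{\rho^2}{2}\|\widetilde\bX\bv\|^2\le\frac{n\rho^2}{2}.
\]
The ratio in the statement thus lies in \([\kappa_n^2,1]\), and \(\kappa_n\to1\).
\end{proof}

The case of fixed \(q\) and \(\rho_n\to0\) is Theorem~5 of \citet{YZZ2026}. Very small separations need no separate treatment, because \(\rho\) factors out of \(\bar b-\bar a\) exactly. The chain also shows that \(F_n\) is itself first-order minimax.

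The expansion \eqref{eq:expansion} is now a consequence of the proof. Since \(d\bar P_a/d\bar P_b\) is a function of \(R^2\), the divergence \(\KL(\bar P_a\|\bar P_b)\) equals the divergence between the two laws of \(R^2\), which is \(B_n(\rho)\). Since \(b\bar a\ge a\bar b\), the ratio in \eqref{eq:ratio} is also at least \(a/\bar a\). Hence
\[
1-\frac{q}{q+n(\Delta-\rho)^2}\ \le\ \frac{B_n(\rho)}{n\rho^2/2}\ \le\ 1,
\]
so \eqref{eq:expansion} holds even without its \(O(\rho_n)\) term.

\subsection{Estimation}

For a block-orthogonal design in \(\mathfrak D_n\), the normal equations decouple. The least-squares, or maximum likelihood, estimator of \(\bpsi\) is therefore \((\bX^\top\bX)^{-1}\bX^\top\bY\), with law \(N(\bpsi,(\bX^\top\bX)^{-1})\). Under isotropy its covariance is \(\bI_q/n\). Call a real function \(\Phi\) on positive definite matrices a \emph{criterion} if it is convex, nondecreasing in the Loewner order, and invariant under orthogonal conjugation.

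\begin{theorem}[Universal optimality]\label{thm:estimation}
Let \(\bC\) be the covariance of this estimator under any block-orthogonal design in \(\mathfrak D_n\). Then \(\Phi(\bC)\ge\Phi(\bI_q/n)\) for every criterion \(\Phi\). The same inequality holds for the trace, the determinant and the largest eigenvalue, so the isotropic design is A-, D- and E-optimal.
\end{theorem}

\begin{proof}
The eigenvalues \(c_1,\dots,c_q\) of \(\bC\) satisfy \(\sum_j1/c_j\le nq\), so their harmonic mean is at least \(1/n\). Their geometric mean, their arithmetic mean \(\bar c\) and their maximum are then at least \(1/n\) too, which gives D-, A- and E-optimality. The \(q\) diagonal matrices formed from the cyclic shifts of \((c_1,\dots,c_q)\) are orthogonally conjugate to \(\bC\), and their average is \(\bar c\,\bI_q\). Hence \(\Phi(\bC)\ge\Phi(\bar c\,\bI_q)\ge\Phi(\bI_q/n)\).
\end{proof}

\section{Replication and Anytime-Validity}
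\label{sec:sequential}

Consider batches of prespecified sizes \(n_1,n_2,\dots\) with independent errors. Before batch \(t\), a strategy may use the past to choose a block-orthogonal design \(D_t\in\mathfrak D_{n_t}\) with information trace \(n_tq\), together with an e-value \(e_t\in\mathcal E(D_t)\). Following \citet{YZZ2026}, we score it by its cumulative conditional worst-case growth, and compare with the sum of the batchwise suprema over these choices:
\[
\mathcal C_T(\rho)=\sum_{t=1}^T\gamma_{n_t}(D_t,e_t;\rho),
\qquad
V_T(\rho)=\sum_{t=1}^T\ \sup_{D_t,\,e_t}\gamma_{n_t}(D_t,e_t;\rho).
\]
Every strategy has \(\mathcal C_T\le V_T\) on every path. The \emph{replicated strategy} uses a block-orthogonal isotropic design in each batch, with \(e_t\) equal to \(E^*_{n_t}\) computed from that batch. Write \(\mathcal C_T^*\) for its score.

\begin{theorem}[Double optimality under replication]\label{thm:sequential}
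The replicated strategy has the following properties.
\begin{enumerate}
\item[(i)] Under every null law and for \(0<\alpha<1\), the probability that \(\prod_{t\le T}e_t\ge1/\alpha\) for some \(T\) is at most \(\alpha\).
\item[(ii)] If \(n_t\ge n\) for all \(t\), then \(\kappa_n^2\le\mathcal C_T^*(\rho)/V_T(\rho)\le1\). Thus the ratio tends to one as \(n\to\infty\), uniformly in \(T\ge1\) and \(0<\rho\le\Delta\).
\item[(iii)] At a deterministic horizon \(T\), with \(N_T=\sum_{t\le T}n_t\), the estimator \(N_T^{-1}\sum_{t\le T}\bX_t^\top\bY_t\) has law \(N(\bpsi,\bI_q/N_T)\). It is optimal in the sense of Theorem~\ref{thm:estimation} among prespecified block-orthogonal schedules whose total treatment information is positive definite with trace \(N_Tq\).
\end{enumerate}
\end{theorem}

\begin{proof}
Under the null, the \(e_t\) are independent and have means at most one by Proposition~\ref{prop:radial}. Their running product is a nonnegative supermartingale started at one, and such a process reaches \(1/\alpha\) with probability at most \(\alpha\) \citep{Ville1939}. This proves (i). For (ii), sum \eqref{eq:chain} over the batches and use \(\kappa_{n_t}\ge\kappa_n\):
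\[
\kappa_n^2N_T\rho^2/2\le\mathcal C_T^*(\rho)\le V_T(\rho)\le N_T\rho^2/2 .
\]
For (iii), stack the batches. Each competing schedule becomes a block-orthogonal design in \(\mathfrak D_{N_T}\), and the replicated schedule becomes an isotropic one, so Theorem~\ref{thm:estimation} applies.
\end{proof}

Parts (ii) and (iii) contain Theorem~7 of \citet{YZZ2026}.

\section{Conclusion}

The joint minimax theorem reduces to the chain \eqref{eq:chain}. A quadratic e-value supplies its lower end, two Gaussian laws supply its upper end, and monotonicity places \(E_n^*\) between them. The growth of \(E_n^*\) never has to be evaluated or expanded. The argument also gives an explicit efficiency guarantee at each sample size, and shows that first-order optimality can be attained by an e-value computed from a sum of squares.

\end{document}
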